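\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dD}{d_{\mathscr D}}
\newcommand{\eo}{\varepsilon_{\mathrm{optim}}}
\newcommand{\ee}{\varepsilon_{\mathrm{estim}}}

\title{An Elementary Proof of the Error Bound for Wasserstein GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein GANs (WGANs) fit a generative model after replacing the target distribution by a sample, and the $1$-Lipschitz test functions by neural networks. Biau, Sangnier and Tanielian (2021) proved that, with a suitable GroupSort discriminator, the two replacements together cost at most $2\varepsilon+O(n^{-1/2})$ with high probability. We give a short and self-contained proof of this theorem. First, we fix a finite set of nodes and interpolate Lipschitz functions there by an explicit network. Then, rounding upwards at the same nodes, we reduce the statistical error to a union bound over scalar averages. No density theorem, chaining, or bounded-differences inequality is needed. The resulting bound holds for all large enough discriminators at once, and has a smaller deviation term in the sub-Gaussian case.
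\end{abstract}

\section{Introduction}

Generative adversarial networks \citep{GANs} learn a distribution $\mu^\star$ by training a generator against a family $\mathscr D$ of test functions, called the discriminator. In the Wasserstein version of \citet{ACB}, the members of $\mathscr D$ are $1$-Lipschitz networks, so that the training loss is a surrogate for the Wasserstein distance $W_1$. One would like to know how much is lost, in terms of $W_1$, by minimizing this surrogate on $n$ observations.

\citet{BST} answer the question for GroupSort discriminators in their Theorem~21, which covers compactly supported and sub-Gaussian targets. Their proof has two parts. The approximation part (their Theorem~7) combines optimal Kantorovich potentials, the Stone--Weierstrass type theorem of \citet{ALG}, and a covering of the generator's parameters. The statistical part (their Proposition~20) applies Dudley's entropy integral to the discriminator's parameters, together with the inequalities of \citet{McD} and \citet{Kon}.

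Other tools are available for both parts. Quantitative approximation theorems for GroupSort networks are due to \citet{TSB} and, for H\"older classes, to \citet{GKL}, while \citet{NGBU} interpolate Lipschitz data by a minimum of maxima of affine functions. \citet{Huang} and \citet{GNZ} bound the statistical error in the evaluation metric, here $W_1$, rather than through the size of the network. The latter obtain bounds in expectation for GroupSort WGANs, by importing an approximation theorem and a convergence rate for empirical measures. Deviation bounds for the empirical Wasserstein distance are given by \citet{Boi}, who combines a finite covering of the Lipschitz functions with the tensorization of transport inequalities.

The purpose of this paper is to show that both parts of the theorem follow directly from the extension formula of \citet{McS},
\begin{equation}\label{eq:mcshane}
x\longmapsto \min_{s\in S}\big[f(s)+\|x-s\|\big],
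\end{equation}
used on a single finite set $S$. We proceed as follows:
\begin{enumerate}[$(i)$]
\item We recall the model and check that the errors are well defined (Section~\ref{sec:wgan}).
\item We replace the norm in \eqref{eq:mcshane} by a finite maximum of linear forms. This gives a GroupSort network equal to $f$ on $S$, and settles the approximation part (Section~\ref{sec:optim}).
\item We round the values $f(s)$ in \eqref{eq:mcshane} upwards. This gives finitely many $1$-Lipschitz majorants, and a union bound completes the proof (Section~\ref{sec:asymp}, Theorem~\ref{thm:main}).
\item We compare the constants and hypotheses with the original ones (Section~\ref{sec:discussion}).
\end{enumerate}
The two theorems are proved in the text, and the four auxiliary statements in the Appendix.

\section{Wasserstein GANs}\label{sec:wgan}

We work in the framework of \citet{BST} and keep most of their notation.

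\subsection{Notation and definitions}

Let $E$ be a Borel subset of $\R^D$, let $\|\cdot\|$ be the Euclidean norm, and let $P_1(E)$ be the set of probability measures on $E$ with a finite first moment. The variables $X,X_1,\dots,X_n$ are independent with law $\mu^\star\in P_1(E)$, and $\mu_n$ is the empirical measure of $X_1,\dots,X_n$. Generators $G_\theta:\R^d\to E$ and discriminative functions $D_\alpha:\R^D\to\R$ are the networks
\begin{align}
G_\theta(z)&=U_p\,\sigma\big(\cdots\sigma(U_1z+b_1)\cdots\big)+b_p,
&\theta&=(U_i,b_i)_{i\leqslant p}\in\Theta\subseteq\R^P,\nonumber\\
D_\alpha(x)&=V_q\,\tilde\sigma\big(\cdots\tilde\sigma(V_1x+a_1)\cdots\big)+a_q,
&\alpha&=(V_i,a_i)_{i\leqslant q}\in\Lambda\subseteq\R^Q.\label{eq:disc}
\end{align}
Here $\sigma$ is the componentwise rectifier, and the GroupSort activation $\tilde\sigma$ splits the coordinates into pairs and maps each pair $(y,y')$ to $(\max(y,y'),\min(y,y'))$. The hidden widths $v_1,\dots,v_{q-1}$ of $D_\alpha$ are even. We set $\mathscr D=\{D_\alpha:\alpha\in\Lambda\}$ and write $\mu_\theta$ for the law of $G_\theta(Z)$. The latent vector $Z$ is only required to be integrable.

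\begin{assumption}\label{ass}
There are constants $K_1,K_2>0$ such that the following holds. The set $\Theta$ is nonempty and closed, and on it the spectral norms $\|U_i\|_2$ and the norms $\|b_i\|$ are at most $K_1$. The set $\Lambda$ consists of all $\alpha$ for which the rows of $V_1$ have Euclidean norm at most $1$, the rows of $V_2,\dots,V_q$ have $\ell^1$ norm at most $1$, and $\max_i\|a_i\|_\infty\leqslant K_2$.
\end{assumption}

This is the compactness assumption of \citet{BST}, with the conditions $\|V_1\|_{2,\infty}\leqslant1$ and $\|V_i\|_\infty\leqslant1$ written row by row. As in their proofs, $\Theta$ is compact and a discriminator is specified by its depth and widths. Their wording also permits $K_2=0$, but the theorem is false in that case (see Section~\ref{sec:discussion}).

Let $\mathscr F$ be the set of $1$-Lipschitz functions on $\R^D$ that vanish at $0$. For $\mu,\nu\in P_1(E)$, put
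\[
W_1(\mu,\nu)=\sup_{f\in\mathscr F}\,(\E_\mu f-\E_\nu f)
\qquad\text{and}\qquad
\dD(\mu,\nu)=\sup_{g\in\mathscr D}|\E_\mu g-\E_\nu g|.
\]
The first quantity is the distance $d_{\mathrm{Lip}_1}$ of \citet{BST}. Indeed, $\mathscr F=-\mathscr F$, additive constants cancel, and a $1$-Lipschitz function $f$ on $E$ has the $1$-Lipschitz extension $x\mapsto\inf_{y\in E}[f(y)+\|x-y\|]$.

\subsection{Optimality properties}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}, every $D_\alpha$ is $1$-Lipschitz, so that $\dD\leqslant W_1$. Moreover, there is a constant $C$ such that, for all $z\in\R^d$ and $\theta,\theta'\in\Theta$,
\[
\|G_\theta(z)\|\leqslant C(1+\|z\|)
\qquad\text{and}\qquad
\|G_\theta(z)-G_{\theta'}(z)\|\leqslant C(1+\|z\|)\|\theta-\theta'\|.
\]
\end{lemma}

The lemma gives $W_1(\mu_\theta,\mu_{\theta'})\leqslant C(1+\E\|Z\|)\|\theta-\theta'\|$. By the triangle inequality, $W_1(\nu,\mu_\theta)$ and $\dD(\nu,\mu_\theta)$ are therefore Lipschitz in $\theta$ for every $\nu\in P_1(E)$. In particular, the sets
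\[
\bar\Theta=\argmin_{\theta\in\Theta}\dD(\mu^\star,\mu_\theta)
\qquad\text{and}\qquad
\hat\Theta_n=\argmin_{\theta\in\Theta}\dD(\mu_n,\mu_\theta)
\]
are nonempty and compact. For $\theta_n\in\hat\Theta_n$, let $\bar\theta_n$ be a point of $\bar\Theta$ nearest to $\theta_n$. In terms of the excess loss
\[
\Delta(\theta)=W_1(\mu^\star,\mu_\theta)-\inf_{\theta'\in\Theta}W_1(\mu^\star,\mu_{\theta'})\geqslant0,
\]
the two errors to be bounded are
\[
\eo=\sup_{\bar\theta\in\bar\Theta}\Delta(\bar\theta)
\qquad\text{and}\qquad
\ee=\sup_{\theta_n\in\hat\Theta_n}\big[\Delta(\theta_n)-\Delta(\bar\theta_n)\big].
\]

\section{Optimization properties}\label{sec:optim}

This section deals with the gap between the two losses,
\[
T=\sup_{\theta\in\Theta}\big[W_1(\mu^\star,\mu_\theta)-\dD(\mu^\star,\mu_\theta)\big].
\]
Its role comes from a standard oracle inequality \citep[compare][]{Zhang,Liang,Huang}. Let $\nu\in P_1(E)$, and let $\theta_\nu$ minimize $\dD(\nu,\mu_\theta)$. For every $\theta\in\Theta$,
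\begin{align*}
W_1(\mu^\star,\mu_{\theta_\nu})
&\leqslant T+\dD(\mu^\star,\nu)+\dD(\nu,\mu_{\theta_\nu})\\
&\leqslant T+\dD(\mu^\star,\nu)+\dD(\nu,\mu_\theta)
\leqslant T+2W_1(\mu^\star,\nu)+W_1(\mu^\star,\mu_\theta).
\end{align*}
Taking the infimum over $\theta$ gives
\begin{equation}\label{eq:oracle}
\Delta(\theta_\nu)\leqslant T+2W_1(\mu^\star,\nu).
\end{equation}

\subsection{Choosing the nodes}\label{sec:nodes}

Fix $\delta>0$. By dominated convergence, there is $R>0$ such that $\E(\|X\|-R)_+$ and $\E(C(1+\|Z\|)-R)_+$ are both at most $\delta/2$. Let $S$ be a finite subset of the ball $\{\|x\|\leqslant R\}$ such that every point of the ball is within distance $\delta/2$ of $S$. Write
\[
m=|S|\qquad\text{and}\qquad\rho(x)=\min_{s\in S}\|x-s\|.
\]
Since $\rho(x)\leqslant\delta/2+(\|x\|-R)_+$, Lemma~\ref{lem:basic} yields
\begin{equation}\label{eq:nodes}
\E_{\mu^\star}\rho\leqslant\delta
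\qquad\text{and}\qquad
\sup_{\theta\in\Theta}\E_{\mu_\theta}\rho\leqslant\delta.
\end{equation}
No further truncation will be needed. Note that $R$ and $S$ depend only on $\delta$, $\mu^\star$, and the generative model.

\subsection{Approximating $W_1$ with $\dD$}

Call a discriminator of the form \eqref{eq:disc} \emph{$\delta$-large} if
\[
q\geqslant\lceil 2R/K_2\rceil+2\lceil\log_2m\rceil+1
\qquad\text{and}\qquad
\min_i v_i\geqslant2m^2.
\]

\begin{lemma}\label{lem:interp}
Under Assumption~\ref{ass}, if $\mathscr D$ is $\delta$-large, then every $f\in\mathscr F$ agrees on $S$ with some $g\in\mathscr D$.
\end{lemma}

The interpolant is a variant of the one of \citet[Proposition~2.2]{NGBU}, and its maxima and minima are computed by sorting pairs, as in \citet{ALG} and \citet{TSB}. Its offsets are spread over several layers so as to respect the bound $K_2$. The lemma immediately gives Theorem~7 of \citet{BST}.

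\begin{theorem}\label{thm:approx}
Under Assumption~\ref{ass}, every $\delta$-large discriminator satisfies
\[
0\leqslant\eo\leqslant T\leqslant4\delta.
\]
\end{theorem}

\begin{proof}
Inequality \eqref{eq:oracle} with $\nu=\mu^\star$ gives $\eo\leqslant T$. Let $f\in\mathscr F$, and take $g$ from Lemma~\ref{lem:interp}. The function $f-g$ is $2$-Lipschitz and vanishes on $S$, so $|f-g|\leqslant2\rho$. By \eqref{eq:nodes},
\[
\E_{\mu^\star}f-\E_{\mu_\theta}f\leqslant\E_{\mu^\star}g-\E_{\mu_\theta}g+4\delta\leqslant\dD(\mu^\star,\mu_\theta)+4\delta.
\]
Take the supremum over $f$, and then over $\theta$.
\end{proof}

\section{Asymptotic properties}\label{sec:asymp}

We now bring in the sample. For each $\theta_n\in\hat\Theta_n$ we have $0\leqslant\Delta(\bar\theta_n)\leqslant\eo$, while \eqref{eq:oracle} with $\nu=\mu_n$ gives $0\leqslant\Delta(\theta_n)\leqslant T+2W_1(\mu^\star,\mu_n)$. Hence $-\eo\leqslant\ee\leqslant T+2W_1(\mu^\star,\mu_n)$. Since $\eo\leqslant T$, it follows that
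\begin{equation}\label{eq:sum}
0\leqslant\ee+\eo\leqslant2T+2W_1(\mu^\star,\mu_n).
\end{equation}
The last term does not involve $\mathscr D$. To control it, we only need information on one Lipschitz function at a time. The measure $\mu^\star$ is called $\gamma$ sub-Gaussian if $\E e^{v\cdot(X-\E X)}\leqslant e^{\gamma^2\|v\|^2/2}$ for all $v\in\R^D$.

\begin{lemma}\label{lem:mgf}
Set $\tau=B/2$ if $\mu^\star$ has compact support of diameter $B$, or $\tau=\gamma\sqrt{2D}$ if $\mu^\star$ is $\gamma$ sub-Gaussian. In either case, for every $1$-Lipschitz $u:\R^D\to\R$ and every $\lambda\in\R$,
\[
\E e^{\lambda(u(X)-\E u(X))}\leqslant e^{\lambda^2\tau^2/2}.
\]
\end{lemma}

\begin{proposition}\label{prop:dev}
Let $\tau$ be as in Lemma~\ref{lem:mgf}, and $\delta,m$ as in Section~\ref{sec:nodes}. For all $n\geqslant1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
W_1(\mu^\star,\mu_n)\leqslant3\delta+\tau\sqrt{\frac2n}\,\Big(m+\sqrt{\log(1/\eta)}\Big).
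\]
\end{proposition}

The closest earlier estimate is that of \citet[Theorem~2.2 and Lemma~3.2]{Boi}, who bounds the mean of $W_1(\mu^\star,\mu_n)$ and its fluctuations separately. Our proof uses the rounding of \citet{KT} in the one-sided manner of the classical bracketing argument \citep[Theorem~2.4.1]{VW}. Formula \eqref{eq:mcshane} supplies majorants that are valid on all of $\R^D$ and are still $1$-Lipschitz. Thus there is no empirical tail term, no loss in the constant $\tau$, and no need for a concentration inequality for suprema.

We can now prove Theorem~21 of \citet{BST}, in a slightly stronger form.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\varepsilon>0$, and let $\mathscr D$ be any $(\varepsilon/7)$-large discriminator.
\begin{enumerate}[$(i)$]
\item Suppose that $\mu^\star$ has compact support of diameter $B$. There is $c_1>0$ such that, for all $n\geqslant1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
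\[
0\leqslant\ee+\eo\leqslant2\varepsilon+\frac{2c_1}{\sqrt n}+2B\sqrt{\frac{\log(1/\eta)}{2n}}.
\]
\item Suppose that $\mu^\star$ is $\gamma$ sub-Gaussian. There is $c_2>0$ such that, for all $n\geqslant1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
0\leqslant\ee+\eo\leqslant2\varepsilon+\frac{2c_2}{\sqrt n}+4\gamma\sqrt D\sqrt{\frac{\log(1/\eta)}{n}}.
\]
\end{enumerate}
The constants depend on $\varepsilon$, but neither they nor the events depend on the choice of $\mathscr D$.
\end{theorem}

\begin{proof}
Take $\delta=\varepsilon/7$. On the event of Proposition~\ref{prop:dev}, inequality \eqref{eq:sum} and Theorem~\ref{thm:approx} give
\[
0\leqslant\ee+\eo\leqslant8\delta+6\delta+2\tau\sqrt{\frac2n}\,\Big(m+\sqrt{\log(1/\eta)}\Big).
\]
For $\tau=B/2$, this is $(i)$ with any positive $c_1\geqslant Bm/\sqrt2$. For $\tau=\gamma\sqrt{2D}$, it is $(ii)$ with $c_2=2\gamma\sqrt D\,m$.
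\end{proof}

\section{Understanding the bound}\label{sec:discussion}

\paragraph{Comparison with the original statement.}
\citet{BST} assert the existence of one discriminator satisfying $(i)$, or satisfying $(ii)$ with $16\gamma\sqrt{eD}$ in place of $4\gamma\sqrt D$. Their proof gives constants $c_1,c_2$ of order $qQ^{3/2}(D^{1/2}+q)$. Ours also obey this estimate: since $Q\geqslant v_1\geqslant2m^2$, we have
\[
Bm/\sqrt2\leqslant B\sqrt Q/2
\qquad\text{and}\qquad
2\gamma\sqrt D\,m\leqslant\gamma\sqrt{2DQ}.
\]

\paragraph{Why one scale suffices.}
Proposition~20 of \citet{BST} bounds $\dD(\mu^\star,\mu_n)$ by $O(n^{-1/2})$ with no additive term, and its proof examines $\mathscr D$ at all scales. We neither use nor reprove that statement. The theorem already pays an additive term of order $\varepsilon$ for the approximation, so scales finer than $\varepsilon$ can be ignored in the statistical part as well. Finer scales do matter for sharp rates when $\varepsilon$ decreases with $n$, for which we refer to \citet{Huang} and \citet{GNZ}.

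\paragraph{The condition $K_2>0$ is necessary.}
Take $E=\R$, let $Z$ be uniform on $[0,1]$, and let $\mu^\star$ be the point mass at $1/2$. Let the generator contain the networks $z\mapsto1/2$ and $z\mapsto\sigma(z)$, which produce $\mu^\star$ and the uniform law on $[0,1]$. If $K_2=0$, every $D_\alpha$ is positively homogeneous, hence linear on $[0,\infty)$. The two laws have the same mean, so both parameters belong to $\bar\Theta$, and $\eo\geqslant\E|Z-1/2|=1/4$. Also $\mu_n=\mu^\star$ almost surely, so $\ee=0$. Whatever the depth and widths, the bound then fails for $\varepsilon<1/8$ and $n$ large.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basic}}

The first affine map in \eqref{eq:disc} is $1$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\infty$. The other affine maps and $\tilde\sigma$ are $1$-Lipschitz for $\|\cdot\|_\infty$. Hence $D_\alpha$ is $1$-Lipschitz.

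Let $h_i$ and $h_i'$ be the outputs of layer $i$ of $G_\theta$ and $G_{\theta'}$, with $h_0=h_0'=z$. As $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$,
\[
\|h_i\|\leqslant K_1(\|h_{i-1}\|+1),
\qquad
\|h_i-h_i'\|\leqslant K_1\|h_{i-1}-h_{i-1}'\|+(\|h_{i-1}\|+1)\|\theta-\theta'\|.
\]
Induction on $i\leqslant p$ gives both bounds, with $C$ depending only on $K_1$ and $p$.\qed

\subsection{Proof of Lemma~\ref{lem:interp}}

For $s,t\in S$, let $e_{st}=(t-s)/\|t-s\|$ if $s\neq t$, and $e_{ss}=0$. Define
\[
g(x)=\min_{s\in S}\,\max_{t\in S}\,\big[f(s)+e_{st}\cdot(x-s)\big].
\]
Let $x\in S$. The inner maximum equals $f(s)+\|x-s\|$, by the Cauchy--Schwarz inequality and the choice $t=x$. This is at least $f(x)$, with equality for $s=x$. Thus $g=f$ on $S$.

It remains to check that $g\in\mathscr D$. Its $m^2$ affine pieces are $e_{st}\cdot x+\beta_{st}$, where $\beta_{st}=f(s)-e_{st}\cdot s$ satisfies $|\beta_{st}|\leqslant2R$. Put $k=\lceil2R/K_2\rceil$, so that $|\beta_{st}/k|\leqslant K_2$. In the first hidden layer, assign one pair of units to each $(s,t)$, and feed $e_{st}\cdot x+\beta_{st}/k$ to both of its units.

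In the later layers, every weight row will be zero or a coordinate vector, as Assumption~\ref{ass} allows. With such rows, a pair of units can select any two outputs of the previous layer and return their maximum and minimum. By selecting the same output twice, it can copy that output and add an offset to it.

Layers $2,\dots,k$ copy the value indexed by $(s,t)$ and add $\beta_{st}/k$ each time, so that layer $k$ holds all the affine pieces. The next $\lceil\log_2m\rceil$ layers compute the maxima over $t$ by comparing values two by two, an unmatched value being copied. Another $\lceil\log_2m\rceil$ layers compute the minimum over $s$ in the same way. Any remaining hidden layers, and the output layer, copy the result. No layer uses more than $m^2$ pairs, and all unused weights and offsets are set to zero.\qed

\subsection{Proof of Lemma~\ref{lem:mgf}}

In the compact case, $u(X)$ lies almost surely in an interval of length $B$. The claim is then the lemma of \citet{Hoe}: a real random variable $\xi$ with values in such an interval satisfies $\E e^{\lambda(\xi-\E\xi)}\leqslant e^{\lambda^2B^2/8}$.

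In the sub-Gaussian case, let $X'$ be an independent copy of $X$, and let $Y=X-X'$. We start with the usual symmetrization \citep[see, e.g.,][]{Kon}. By Jensen's inequality and the symmetry of $u(X)-u(X')$,
\[
\E e^{\lambda(u(X)-\E u(X))}\leqslant\E e^{\lambda(u(X)-u(X'))}
=\E\cosh\big(\lambda(u(X)-u(X'))\big)\leqslant\E\cosh(\lambda\|Y\|).
\]
The function $r\mapsto\cosh\sqrt r=\sum_{k\geqslant0}r^k/(2k)!$ is convex on $[0,\infty)$, and $\lambda^2\|Y\|^2$ is the average of the $D$ numbers $\lambda^2DY_j^2$. Therefore
\[
\E\cosh(\lambda\|Y\|)\leqslant\frac1D\sum_{j=1}^D\E\cosh\big(\lambda\sqrt D\,Y_j\big)\leqslant e^{\lambda^2D\gamma^2}=e^{\lambda^2\tau^2/2},
\]
where we used that, by independence, $\E e^{wY_j}\leqslant e^{w^2\gamma^2}$ for every real $w$.\qed

\subsection{Proof of Proposition~\ref{prop:dev}}

If $\tau=0$, then $\mu^\star$ is a point mass and $\mu_n=\mu^\star$ almost surely, so suppose $\tau>0$. To each $f\in\mathscr F$, associate the $1$-Lipschitz function
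\[
u_f(x)=\min_{s\in S}\big[\delta\lceil f(s)/\delta\rceil+\|x-s\|\big].
\]
Every term of the minimum is at least $f(x)$, and the term of a node nearest to $x$ is at most $f(x)+\delta+2\rho(x)$. Thus $f\leqslant u_f\leqslant f+\delta+2\rho$ on $\R^D$. Integrate the first inequality against $\mu_n$ and the second against $\mu^\star$. With $\mathscr U=\{u_f:f\in\mathscr F\}$, we obtain from \eqref{eq:nodes} that
\begin{equation}\label{eq:finite}
W_1(\mu^\star,\mu_n)=\sup_{f\in\mathscr F}\,(\E_{\mu_n}f-\E_{\mu^\star}f)
\leqslant3\delta+\sup_{u\in\mathscr U}\,(\E_{\mu_n}u-\E_{\mu^\star}u).
\end{equation}

Next we count $\mathscr U$. The $m$ balls of radius $\delta/2$ centered at the nodes cover a segment of length $2R$, so $2R\leqslant m\delta$. Each rounded value $\delta\lceil f(s)/\delta\rceil$ is a multiple of $\delta$ in $[-R,R+\delta)$, which leaves at most $m+1$ possibilities. Hence $|\mathscr U|\leqslant(m+1)^m\leqslant e^{m^2}$.

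For $t>0$ and $\lambda=t/\tau^2$, the union bound, Markov's inequality, independence, and Lemma~\ref{lem:mgf} give
\[
\mathbb P\Big(\max_{u\in\mathscr U}\,(\E_{\mu_n}u-\E_{\mu^\star}u)>t\Big)
\leqslant e^{m^2}e^{-n\lambda t+n\lambda^2\tau^2/2}=e^{m^2-nt^2/(2\tau^2)}.
\]
The right-hand side is at most $\eta$ for $t=\tau\sqrt{2/n}\,\big(m+\sqrt{\log(1/\eta)}\big)$. Together with \eqref{eq:finite}, this proves the proposition.\qed

\end{document}
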